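# GENERALISED CONVEXITY AND THE DIMENSION OF CONVEX MODELS IN MULTIPLE OBJECTIVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

For each $k$ we construct a problem with $k$ twice differentiable objectives in two variables, all of whose weighted sums are strictly pseudoconvex. Every convex problem with the same attainable values has at least $\lfloor (k-1)/2\rfloor$ variables, even after a continuous strictly increasing rescaling of each objective. Since $k-1$ variables suffice, this order of growth is best possible. If rescaling is excluded, the objectives can be polynomials.

## 1. INTRODUCTION

Our subject is the problem

(P) minimise $f(x)$ subject to $x\in X$,

where $X\subseteq\mathbb R^n$ is convex and $f:X\to\mathbb R^k$. Weir and Mond [20] extended Wolfe duality [21], and several related dualities, to weak minima of multiple objective problems. Their hypotheses ask that weighted sums of the objectives and constraints be pseudoconvex or quasiconvex. A constraint whose right-hand side may vary plays the same part as an objective, so we count such constraints among the components of $f$.

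How far do these hypotheses go beyond convexity? The standard nonconvex examples are ratios with a common denominator. The transformations of Charnes and Cooper [5] and Schaible [18] make these convex with one extra variable, whatever the value of $k$. Many other problems become convex after a change of variables or a monotone rescaling of the functions [1, 2, 6, 12]. Recent work on such hidden convexity includes [4, 8]. In particular, Boumal, Criscitiello and Rebjock [4] show that a smooth globally Polyak–Łojasiewicz function with one critical point is a convex quadratic in suitable coordinates. One might therefore expect every problem with pseudoconvex weighted sums to be a convex problem in disguise, with a number of variables depending only on $n$.

We show that this is false. Call a convex problem a *model* of (P) if it has the same attainable objective values, up to domination and closure. It may have any number of convex constraints, and its variables need not be related to $x$ in any regular way. The main results are these.

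(a) There is a sequence of coercive, twice differentiable functions on $\mathbb R^2$, smooth except at one point, whose finite weighted sums are all strictly pseudoconvex. Every convex model of the first $k$ functions has at least $\lfloor (k-1)/2\rfloor$ variables, even if each function is first rescaled by a continuous strictly increasing map (Theorem 5.5).

(b) If rescaling is not allowed, the same bound holds for suitable polynomials, and it applies also to sufficiently accurate approximate models (Theorem 5.2).

Three upper bounds in Section 3, all essentially known, show how little room is left. For objectives of this kind, $k-1$ variables always suffice. When $n=1$, one variable suffices. Finally, the examples in (a) satisfy a second order condition under which rescaling would give a two-variable model, were their second derivatives continuous.

Kannai and Mantel [14] showed that individually quasiconvex objectives can have an attainable set which no rescaling makes convex. That obstruction is absent here, since quasiconvex weighted sums give a convex attainable set [13]. Billera and Bixby [3] studied the representation of convex attainable sets by markets. The closest dimension bounds known to us are those for convex surrogate losses [10, 16], which depend on the codimension of the set of weights for which a given point is optimal. In our examples that set is defined by two linear equations, so such arguments cannot give a bound above two. Surrogates need reproduce only minimisers, not values, and we make no claim about that weaker equivalence.

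The proof uses pairs of objectives whose sum, after a small correction, is nearly minimal along each of many parallel segments. On such a segment, either objective must be nearly an affine function of the variables of any convex model. We arrange this in $r$ directions at once, using $2r+1$ objectives, and then count parameters.

## 2. PRELIMINARIES

For $a,b\in\mathbb R^k$, the relations $a\leqq b$ and $a<b$ are understood componentwise. Put $e=(1,\ldots,1)$ and $\Lambda=\{\lambda\geqq0:\lambda^te=1\}$. A *weighted sum* of $f$ is a function $\lambda^tf$ with $\lambda\in\Lambda$. We write $A\succeq A'$ when $A-A'$ is positive semidefinite, and $B$ for the open unit disc in $\mathbb R^2$.

A function $g$ on $\mathbb R^n$ is *coercive* if $g(x)\to\infty$ as $|x|\to\infty$. A differentiable $g$ is *strictly pseudoconvex* if $x\ne u$ and $(x-u)^t\nabla g(u)\ge0$ imply $g(x)>g(u)$. We call a twice differentiable $g$ *strongly pseudoconvex* if
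$$v\neq0,\quad v^t\nabla g(x)=0\quad\Longrightarrow\quad v^t\nabla^2g(x)v>0. \tag{1}$$
Such a function is strictly pseudoconvex. Indeed, let $\psi(t)=g(u+tv)$ with $v\ne0$ and $\psi'(0)\ge0$. Then $\psi'>0$ just to the right of $0$. At a first positive zero of $\psi'$ we would have $\psi''\le0$, contrary to (1).

The *attainable set* of $f:X\to\mathbb R^k$ is $U(f)=f(X)+\mathbb R^k_+$. A *convex model* of $f$ in $N$ variables is a map $F:C\to\mathbb R^k$ with convex components, on a nonempty convex set $C\subseteq\mathbb R^N$, such that
$$\operatorname{cl}U(F)=\operatorname{cl}U(f).$$
A *rescaled convex model* of $f$ is a convex model of $\varphi\circ f=(\varphi_1\circ f_1,\ldots,\varphi_k\circ f_k)$, where each $\varphi_i$ is continuous and strictly increasing on an interval containing $f_i(X)$.

For example, a convex $F$ is a rescaled model whenever there are maps $\alpha:X\to C$ and $\beta:C\to X$ with $F\circ\alpha\leqq\varphi\circ f$ and $\varphi\circ f\circ\beta\leqq F$. This covers changes of variables, the transformations in [5, 18], and relaxations from whose feasible points one can recover equally good points of (P).

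Two classical results will be used. The first is a case of Sion's theorem [19]. The second follows from Fenchel's duality theorem [17, Theorem 31.1].

THEOREM 2.1. *Let $K\subseteq\mathbb R^n$ be nonempty, compact and convex. If $f:K\to\mathbb R^k$ is continuous and all its weighted sums are quasiconvex, then*
$$\min_{x\in K}\max_{\lambda\in\Lambda}\lambda^tf(x)=\max_{\lambda\in\Lambda}\min_{x\in K}\lambda^tf(x).$$

THEOREM 2.2. *Let $G,H$ be real valued convex functions on a nonempty convex set $C\subseteq\mathbb R^N$, with $G+H\ge0$. Then there is an affine function $\ell$ such that $-H\le\ell\le G$ on $C$.*

## 3. CONVEX MODELS

We begin with the upper bounds.

THEOREM 3.1. *Let $f:X\to\mathbb R^k$ be continuous and bounded below, with all weighted sums quasiconvex. Then $f$ has a convex model in $k-1$ variables.*

PROOF: Let $b$ be a convex combination of $f(x)$ and $f(x')$. For each $\lambda\in\Lambda$, the function $\lambda^t(f-b)$ is nonpositive at $x$ or at $x'$. Theorem 2.1, applied on the segment $[x,x']$, gives a point at which $f\leqq b$. Hence $U(f)$ is convex.

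On the hyperplane $C=\{\xi\in\mathbb R^k:e^t\xi=0\}$, the function
$$t(\xi)=\min\{t:\xi+te\in\operatorname{cl}U(f)\}$$
is finite and convex. The map $F(\xi)=\xi+t(\xi)e$ satisfies $U(F)=\operatorname{cl}U(f)$. ∎

THEOREM 3.2. *Let $f:\mathbb R\to\mathbb R^k$ have coercive $C^1$ components, with all weighted sums strictly pseudoconvex. Then $f$ has a convex model in one variable.*

PROOF: Each $p_i=f_i'$ has one zero, and is negative before it and positive after it. Let $a$ and $b$ be the least and greatest of these zeros. Restricting $f$ to $[a,b]$ does not change $U(f)$, and we may suppose $a<b$. For $a<x<y<b$ put
$$R(x,y)=\min\{p_i(y)/p_i(x):p_i(x)>0\}.$$
Then $R(x,z)\ge R(x,y)R(y,z)$ for $x<y<z$.

If $p_i(x)>0$ and $p_j(y)<0$, the function $|p_j(x)|f_i+p_i(x)f_j$ is stationary at $x$, and so has positive derivative at $y$. Thus $R(x,y)\ge p_j(y)/p_j(x)$ whenever $p_j(y)<0$.

Let $\Pi(x,y)$ be the infimum of $\prod_mR(x_{m-1},x_m)$ over partitions of $[x,y]$. The preceding inequalities give $\Pi(x,z)=\Pi(x,y)\Pi(y,z)$, and
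$$0<p_j(y)/p_j(x)\le\Pi(x,y)\le p_i(y)/p_i(x)$$
whenever $p_i(x)>0>p_j(y)$. Hence $\Pi(x,y)=\chi(y)/\chi(x)$ for a positive function $\chi$, and every $p_i/\chi$ is nondecreasing on $(a,b)$.

Some $p_i$ is positive, and some $p_j$ is negative, throughout $(a,b)$. So $\chi$ is measurable and locally bounded, is at most a multiple of $p_i$ near $b$, and is at most a multiple of $|p_j|$ near $a$. Therefore $\xi=\int_a^x\chi$ is a continuous change of variable on $[a,b]$. Since $df_i=(p_i/\chi)\,d\xi$, each $f_i$ is convex in $\xi$. ∎

THEOREM 3.3. *If each $f_i:\mathbb R^n\to\mathbb R$ is coercive, strongly pseudoconvex and of class $C^2$, then $f$ has a rescaled convex model in $n$ variables.*

PROOF: Take a closed ball $C$ about $0$ outside which $f(x)>f(0)$. By (1) and compactness, $\nabla^2f_i+K\nabla f_i\nabla f_i^t$ is positive definite on $C$ for large $K$. The functions $\exp(Kf_i)$, restricted to $C$, form the required model. ∎

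Remark 3.4. The convexity of $U(f)$ in Theorem 3.1 is a form of the solvability theorem in [13]. Theorem 3.2 is a version of the result of Finocchiaro and Frongillo [9], and the ratio condition in its proof is that of Quah and Strulovici [15]. Theorem 3.3 is the usual exponential convexification; see [1].

## 4. A PSEUDOCONVEX FAMILY

The first lemma is a count of parameters, of the kind used for generic polygons in [11].

LEMMA 4.1. *For each $r\ge1$ there are a finite set $S\subset B$, a number $\tau>0$, and $C^\infty$ functions $w_1,\ldots,w_r$ with compact support in $B$ and $\|\nabla^2w_j\|\le1/(4r^2)$, having the following property.*

*Let points $\xi_z\in\mathbb R^N$, $z\in S$, be given. Suppose that, for each $j$ and each line $L$ of slope $j/r$ meeting $S$, there are an affine function $\ell_L$ and a number $c_L$ such that*
$$|\ell_L(\xi_z)+c_Lz_1-w_j(z)|\le\tau\qquad(z\in S\cap L). \tag{2}$$
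*Then $N\ge r$.*

PROOF: Take an integer $T>2r^2(r+1)$ and let $S=(2T)^{-1}\{1,\ldots,T\}^2$. At most $2rT$ lines of slope $j/r$ meet $S$, so there are at most $2r^2T$ lines in all. By adding zero coordinates, it is enough to exclude $N=r-1$.

The $rT^2$ numbers $\ell_L(\xi_z)+c_Lz_1$, indexed by $(j,z)$, are polynomials in the coordinates of the $\xi_z$, the coefficients of the $\ell_L$, and the $c_L$. The number of these parameters is at most
$$(r-1)T^2+2r^2(r+1)T<rT^2.$$
The polynomials are therefore algebraically dependent, and the set $\mathcal A$ of arrays which they produce lies in a proper algebraic subset of $\mathbb R^{rT^2}$. Choose an array $(w_j(z))$ outside $\operatorname{cl}\mathcal A$. Take $\tau$ smaller than its distance from $\mathcal A$ in the maximum norm.

Extend each $w_j$ to a smooth function with compact support in $B$. The set $\mathcal A$ is invariant under multiplication by nonzero scalars. We may therefore multiply all the $w_j$ and $\tau$ by one small positive number to obtain the Hessian bound. ∎

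For each $r$, fix these data and a number $\delta=\delta_r$ with
$$0<\delta<\delta_0,\qquad c_0\delta\le\tau. \tag{3}$$
Here $\delta_0\le1/4$ and $c_0$ are absolute constants, determined in Lemmas 4.3 and 5.1. All constants implied by $O(\cdot)$ below are also absolute.

Our functions will be indexed by $i\in\mathbb Z$. For $1\le j\le r$ put
$$Q_j(z)=Q_{-j}(z)=\bigl(z_2-\tfrac jr z_1\bigr)^2+\delta|z|^2,\qquad w_{-j}=-w_j.$$
For $i=0$ and for $|i|>r$ put $Q_i(z)=|z|^2$ and $w_i=0$.

We next describe how to insert a small copy of $Q_i+w_i$ into a convex function. Choose a smooth even convex function $\Theta$ which equals $t^2$ for $|t|\le r+2$ and is affine for $t\ge r+3$. Choose a smooth $\zeta$, with compact support in $B$, which equals $1$ for $|x|\le1/2$. For $0<\varepsilon<1/2$ define
$$P_{i,\varepsilon}(x)=\varepsilon\,\zeta(x)\,\Theta\bigl(\sqrt{Q_i(x)}/\varepsilon\bigr)+\varepsilon\,w_i(x/\varepsilon).$$
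This function is smooth and is supported in $B$. It equals $\varepsilon(Q_i+w_i)(x/\varepsilon)$ for $|x|\le\varepsilon$.

Since $\sqrt{Q_i}$ is a norm, $\nabla^2P_{i,\varepsilon}\succeq0$ for $\varepsilon\le|x|\le1/2$. Since $\Theta'(t)$ and $t\Theta''(t)$ are bounded, the gradient is bounded everywhere, and the Hessian is bounded for $|x|\ge1/2$, independently of $\varepsilon$. Only finitely many distinct pairs $(Q_i,w_i)$ occur. Hence there is $\sigma=\sigma_r\in(0,1]$ such that, for all $i$ and $\varepsilon$,
$$\sigma|\nabla P_{i,\varepsilon}|\le1\ \text{ everywhere},\qquad \sigma\nabla^2P_{i,\varepsilon}\succeq-I\ \text{ for }|x|\ge\varepsilon. \tag{4}$$

A *patch of type $r$* consists of a number $\varepsilon\in(0,\sigma_r\delta_r]$ and a closed disc, with centre $p$ and radius $\rho$, every point $x$ of which satisfies
$$x_2>0,\qquad\rho\le x_2^2,\qquad|x|\le\delta_r. \tag{5}$$
Its *core* is the open disc with centre $p$ and radius $\rho\varepsilon$. Its contribution to the $i$th function is
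$$\sigma\rho^2P_{i,\varepsilon}\bigl((x-p)/\rho\bigr).$$
A family of patches, possibly of different types, is *admissible* if the discs are pairwise disjoint and every neighbourhood of the origin contains all but finitely many of them.

Given an admissible family, let $q_i(x)$ be $|x|^2$ plus the sum of the contributions of all its patches. Put $\eta=1/20$ and define
$$f_0=x_1+\eta(q_0-x_2),\qquad f_j=x_1+\eta q_j,\qquad f_{-j}=-x_1+\eta q_{-j}\qquad(j\ge1). \tag{6}$$

THEOREM 4.2. (Pseudoconvexity) *For any admissible family, the functions (6) are coercive, twice differentiable on $\mathbb R^2$, and $C^\infty$ away from the origin. Every weighted sum of finitely many of them is strongly pseudoconvex. If the family of patches is finite, the functions are $C^\infty$ everywhere.*

PROOF: The sum defining $q_i$ is locally finite away from the origin, and $q_i=|x|^2$ outside $B$. By (4), the contribution of a patch has gradient of norm at most $\rho$, and hence absolute value at most $\rho^2$. By (5),
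$$\bigl|q_i(x)-|x|^2\bigr|\le x_2^4,\qquad|\nabla q_i(x)-2x|\le x_2^2. \tag{7}$$
Thus $q_i$ is twice differentiable at the origin, with Hessian $2I$. This proves the assertions on smoothness and coercivity.

Let $g=\sum\lambda_if_i$ be a finite weighted sum. Outside the cores, (4) gives $\nabla^2g\succeq\eta I$. It remains to check (1) at a point $x=p+\rho\varepsilon z$ of a core, of type $r$ say. There
$$\nabla^2g(x)=\eta\Bigl(2I+\frac\sigma\varepsilon A\Bigr),\qquad A=\lambda_0I+\sum_i\lambda_iA_i,$$
where $A_0=I$ and $A_i=\nabla^2(Q_i+w_i)(z)$ for $i\neq0$.

We claim that, for every unit vector $v$,
$$v^t(A_i+A_{-j})v\ge2\delta\qquad(i\ge0,\ j\ge1), \tag{8}$$
$$v^tA_iv\ge\delta-6|v_1|\qquad(i\in\mathbb Z). \tag{9}$$
There are three cases in (8).

(a) If $i=j\le r$, the terms in $w_j$ cancel, leaving $2\nabla^2Q_j\succeq4\delta I$.

(b) If $i\ne j$ and both lie in $\{1,\ldots,r\}$, the quadratic form
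$$\bigl(v_2-\tfrac irv_1\bigr)^2+\bigl(v_2-\tfrac jrv_1\bigr)^2$$
has determinant at least $r^{-2}$ and trace at most $4$. Its least eigenvalue is therefore at least $1/(4r^2)$, so its Hessian absorbs $\nabla^2w_i-\nabla^2w_j$. The terms $\delta|z|^2$ again leave $4\delta I$.

(c) Otherwise one of the two matrices is at least $I$ and the other is at least $-I/4$. This suffices because $\delta\le1/4$.

For (9), when $0<m\le1$ we have
$$2(v_2-mv_1)^2\ge2v_2^2-4|v_1|\ge2-6|v_1|.$$
Together with $\|\nabla^2w_i\|\le1/4$, this deals with $1\le|i|\le r$. For other indices, $A_i\succeq I$.

Put $\alpha=\sum_{i\ge0}\lambda_i$ and $\beta=1-\alpha$. Pair off weight $\min(\alpha,\beta)$ from the nonnegative indices with the same weight from the negative indices. Applying (8) to the pairs and (9) to the remainder gives
$$v^tAv\ge\lambda_0+\delta-6|\alpha-\beta|\,|v_1|.$$
Suppose now that $v^t\nabla g(x)=0$. By (5) and (7), $|\nabla q_i(x)|\le3\delta$, so (6) gives
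$$|\alpha-\beta|\,|v_1|\le\eta(3\delta+\lambda_0).$$
Since $18\eta<1$, it follows that $v^tAv\ge0$. Hence $v^t\nabla^2g(x)v\ge2\eta$. ∎

Write $D=\{x:|x|<\delta_0,\ x_2>0\}$ and $I_j=\{j,-j,0\}$. By (6) and (7), $|\nabla f_i|\le2$ on $D$, and each $f_i$ is strictly monotone on every segment in $D$ whose slope lies in $[0,1]$.

LEMMA 4.3. *If the absolute constant $\delta_0$ is small enough, the following holds for all $u\in D$ and $j\ge1$. Up to a scalar factor, the gradients $\nabla f_i(u)$, $i\in I_j$, satisfy exactly one linear relation*
$$\sum_{i\in I_j}\lambda_i\nabla f_i(u)=0.$$
*Its coefficients may be taken in $(0,2]$, with*
$$\lambda_j=1,\qquad\lambda_{-j}=1+O(|u|),\qquad\lambda_0=O(|u|). \tag{10}$$
*Consequently any two of these gradients are independent, and $u$ minimises $\sum_{i\in I_j}\lambda_if_i$ on $\mathbb R^2$.*

PROOF: With $\lambda_j=1$, the relation reads
$$1-\lambda_{-j}+\lambda_0+\eta\sum_{i\in I_j}\lambda_i\partial_1q_i(u)=0,$$
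$$\partial_2q_j(u)+\lambda_{-j}\partial_2q_{-j}(u)=\lambda_0\bigl(1-\partial_2q_0(u)\bigr).$$
At $u=0$ this is a nonsingular system with solution $\lambda_{-j}=1$, $\lambda_0=0$. By (7), its coefficients at $u$ differ from those at $0$ by $O(|u|)$. This gives uniqueness and (10) for small $\delta_0$.

Also $\partial_2q_i(u)\ge u_2>0$ by (7), so the second equation gives $\lambda_0>0$. Any two gradients are independent because no coefficient of the relation vanishes. The last assertion follows from Theorem 4.2. ∎

## 5. LOWER BOUNDS

Consider a patch of type $r$ in an admissible family. Write
$$x(z)=p+\rho\varepsilon z\quad(z\in B),\qquad E=\eta\sigma\rho^2\varepsilon.$$
For $1\le j\le r$, a *$j$-chord* is a set $x(B\cap L)$, where $L$ is a line of slope $j/r$ meeting $S$.

LEMMA 5.1. *Let $C\subseteq\mathbb R^N$ be convex and let $\xi_z\in C$ for $z\in S$. Suppose that for each $j$ and each $j$-chord there are a point $u$ of the chord and convex functions $G_i:C\to\mathbb R$, $i\in I_j$, such that $\sum_iG_i\ge0$ and*
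$$G_i(\xi_z)\le\lambda_i\bigl(f_i(x(z))-f_i(u)\bigr)+\delta E\qquad(z\in S), \tag{11}$$
*where $\lambda$ is given by Lemma 4.3 at $u$. Then $N\ge r$.*

PROOF: On the core,
$$f_i(x(z))=(\text{an affine function of }z)+E\bigl(Q_i(z)+w_i(z)+\kappa|z|^2\bigr), \tag{12}$$
where $\kappa=\varepsilon/\sigma\le\delta$. Fix a $j$-chord $x(B\cap L)$, and put
$$\Delta(z)=\sum_{i\in I_j}\lambda_i\bigl(f_i(x(z))-f_i(u)\bigr).$$
Both $\Delta$ and its gradient vanish at the point corresponding to $u$. Differentiating twice along $L$ at unit speed gives
$$\Delta''=E\bigl[(1-\lambda_{-j})w_j''+(1+\lambda_{-j})(2\delta+2\kappa)+\lambda_0(2+2\kappa)\bigr].$$
By (10) and $|u|\le\delta$, this is $O(\delta E)$. Hence $\Delta=O(\delta E)$ on $B\cap L$.

Theorem 2.2 gives an affine $\ell$ with $-G_{-j}-G_0\le\ell\le G_j$ on $C$. For $z\in S\cap L$, (11) now yields
$$-\Delta(z)-2\delta E\le\ell(\xi_z)-\bigl(f_j(x(z))-f_j(u)\bigr)\le\delta E.$$
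On $L$, the coordinate $z_2$ is an affine function of $z_1$, and $Q_j(z)-\delta|z|^2$ is constant. By (12) there are therefore numbers $a,b$ such that
$$|\ell(\xi_z)-a-bz_1-Ew_j(z)|\le c_0\delta E\qquad(z\in S\cap L),$$
where $c_0$ is an absolute constant. This is the constant used in (3). Dividing by $E$ gives (2), and Lemma 4.1 applies. ∎

THEOREM 5.2. (Polynomial Objectives) *For every $k\ge3$ there are coercive polynomials $g_1,\ldots,g_k$ in two variables, with all weighted sums strongly pseudoconvex on $\mathbb R^2$, and a number $\theta>0$ with the following property. If $F:C\to\mathbb R^k$ has convex components on a convex set $C\subseteq\mathbb R^N$, and*
$$\Bigl|\inf_C\lambda^tF-\min_{\mathbb R^2}\lambda^tg\Bigr|\le\theta\qquad(\lambda\in\Lambda), \tag{13}$$
*then $N\ge\lfloor(k-1)/2\rfloor$. In particular, this bound holds for every convex model of $g$.*

PROOF: By repeating an objective if necessary, it is enough to treat $k=2r+1$. Take a single patch of type $r$, let $f=(f_i)_{|i|\le r}$, and put $\theta_0=\delta E/6$.

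Suppose first that (13) holds with $f,\theta_0$ in place of $g,\theta$. For each $z\in S$ there is $\xi_z\in C$ with
$$F(\xi_z)\leqq f(x(z))+2\theta_0e.$$
Otherwise, separating the point on the right from the convex set $U(F)$ would give $\lambda\in\Lambda$ with $\inf\lambda^tF\ge\min\lambda^tf+2\theta_0$.

On each $j$-chord choose any $u$, take $\lambda$ from Lemma 4.3, and put
$$G_i=\lambda_i\bigl(F_i-f_i(u)+\theta_0\bigr)\qquad(i\in I_j).$$
Since $u$ minimises $\sum\lambda_if_i$, we have $\sum G_i\ge0$. Since $3\theta_0\lambda_i\le\delta E$, condition (11) holds. Thus $N\ge r$.

It remains to replace $f$ by polynomials. Choose $R\ge1$ such that $f(x)>f(0)+e$ for $|x|\ge R$. Approximate each $f_i$ in the $C^2$ norm on $|x|\le R+2$ by a polynomial $h_i$, and set
$$g_i(x)=h_i(x)+\bigl(|x|/(R+1)\bigr)^{2m}.$$
The added term is convex, and tends to zero in the $C^2$ norm on $|x|\le R$ as $m\to\infty$. Take the approximation close enough, and then $m$ large enough. The following statements then hold.

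(a) On $|x|\le R$, all weighted sums of $g$ satisfy (1), by Theorem 4.2 and compactness.

(b) On $R\le|x|\le R+2$, each $\nabla^2g_i$ is positive definite, because $\nabla^2f_i=2\eta I$ there.

(c) On $|x|\ge R+2$, each $\nabla^2g_i$ is positive definite. Indeed, the Hessian of the added term has least eigenvalue $2m(R+1)^{-2}(|x|/(R+1))^{2m-2}$, which exceeds $\|\nabla^2h_i(x)\|$ throughout this region.

So all weighted sums of $g$ are strongly pseudoconvex. Each $g_i$ is coercive once $2m>\deg h_i$.

Each $\lambda^tg$ is larger on the circle $|x|=R$ than at $0$. It therefore has a stationary point inside that circle, which is its global minimiser. We can thus ensure that $|\min\lambda^tg-\min\lambda^tf|\le\theta_0/2$ for all $\lambda\in\Lambda$. Take $\theta=\theta_0/2$. ∎

By Theorem 3.3, these polynomials have a rescaled model in two variables. To deal with rescalings we use infinitely many patches, and show that any rescaling which admits a convex model is almost affine on one of the cores.

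In the next two lemmas the family of patches is admissible, $D\subseteq X\subseteq\mathbb R^2$, and $F:C\to\mathbb R^{2r+1}$ is a convex model of $(\varphi_i\circ f_i)_{|i|\le r}$ on $X$. The $\varphi_i$ are assumed only to be continuous and strictly increasing.

LEMMA 5.3. *For each $u\in D$ and $1\le j\le r$ there are positive numbers $\nu_i$, $i\in I_j$, such that*
$$\sum_{i\in I_j}\nu_i\bigl(b_i-\varphi_i(f_i(u))\bigr)\ge0\qquad(b\in\operatorname{cl}U(F)). \tag{14}$$
*In particular, $u$ minimises $\sum_{i\in I_j}\nu_i\,\varphi_i\circ f_i$ on $X$.*

PROOF: By Lemma 4.3, no $x$ has $f_i(x)<f_i(u)$ for all $i\in I_j$. The convex set $\operatorname{cl}U(F)=\operatorname{cl}U(\varphi\circ f)$ is therefore disjoint from the open convex set
$$\{b:b_i<\varphi_i(f_i(u))\text{ for all }i\in I_j\}.$$
Separation gives (14) with $\nu\geqq0$ and $\nu\neq0$. Any two of the three functions can be decreased simultaneously near $u$, since their gradients are independent. Hence no $\nu_i$ is zero. ∎

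The next argument is in the spirit of the regularity theorem of Debreu and Koopmans [7].

LEMMA 5.4. *For each $|i|\le r$ there is $K>0$ such that, near $s=f_i(0)$, the function $\varphi_i(s)$ is a convex function of $-\exp(-Ks)$. Hence, on a compact interval $J_i$ with $f_i(0)$ in its interior, $\varphi_i$ is Lipschitz and is differentiable outside a countable set. Its right derivative $\varphi_i'$ is positive there, and $\log\varphi_i'$ has bounded variation.*

PROOF: Choose a triple $I_j=\{i,i',i''\}$. Since $\partial_1f_i(0)=\pm1$, the implicit function theorem gives $u\in D$ with $f_i(u)=f_i(0)$. Near $u$ all the functions $f_i,f_{i'},f_{i''}$ are smooth.

By Lemma 4.3, $(s,t)=(f_i,f_{i'})$ are local coordinates near $u$. On a small closed rectangle $J\times J'$ centred at their values at $u$, we have $f_{i''}=\Gamma(s,t)$, where $\Gamma$ is smooth and $\Gamma_s,\Gamma_t<0$.

We first find an interior point $b$ of $J'$, and $d,K_0>0$, such that
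$$\varphi_{i'}(t)-\varphi_{i'}(b)\le d(t-b)+K_0(t-b)^2\qquad(t\in J'). \tag{15}$$
Let $t_*$ be the midpoint of $J'$, and consider
$$\varphi_{i'}(t)-d_0t-K_0\max(t-t_*,0)^2.$$
For small $d_0>0$ and large $K_0$, its value at $t_*$ exceeds its values at both endpoints. At an interior maximiser $b$, (15) holds with $d=d_0+2K_0\max(b-t_*,0)$.

Now let $a$ be any interior point of $J$. The level curve of $\Gamma$ through $(a,b)$ is locally a graph $t=t(s)$. Its slope at $a$ is $-m_a$, where $m_a$ lies between positive constants independent of $a$. Its second derivative is bounded independently of $a$.

Apply Lemma 5.3 at the point with coordinates $(a,b)$. Along the level curve the term with index $i''$ is constant, so (15) gives, for $s$ near $a$,
$$\nu_i\bigl(\varphi_i(s)-\varphi_i(a)\bigr)\ge\nu_{i'}\bigl(dm_a(s-a)-K_1(s-a)^2\bigr),$$
with $K_1>0$ independent of $a$. Consequently
$$\varphi_i(s)-\varphi_i(a)\ge c_a\bigl((s-a)-K_2(s-a)^2\bigr)$$
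near $a$, where $c_a>0$ and $K_2>0$ is independent of $a$.

Take $K>2K_2$. For $s$ near $a$, Taylor's formula gives
$$(s-a)-K_2(s-a)^2\ge K^{-1}\bigl(1-\exp(-K(s-a))\bigr).$$
Thus $\varphi_i$, regarded as a function of $-\exp(-Ks)$, has a local supporting line from below at every interior point.

A continuous function with this property is convex. If it were not, then after subtracting a chord it would have a positive maximum between the ends of that chord. At the leftmost maximiser a local supporting line would be horizontal, so there would be maximisers further to the left.

The remaining assertions follow because a strictly increasing convex function on an open interval has a finite, positive, nondecreasing right derivative. ∎

THEOREM 5.5. (Arbitrary Rescalings) *There is a sequence $g_1,g_2,\ldots$ of coercive, twice differentiable functions on $\mathbb R^2$, of class $C^\infty$ away from the origin, such that*

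(a) *every weighted sum of finitely many of them is strongly pseudoconvex; and*

(b) *for every $k$, every rescaled convex model of $(g_1,\ldots,g_k)$ has at least $\lfloor(k-1)/2\rfloor$ variables.*

*Statement (b) also holds for the restrictions of these functions to the open half-plane $x_2>0$.*

PROOF: We first choose the patches. Let $r(1),r(2),\ldots$ be a sequence in which every positive integer occurs infinitely often. Choose pairwise disjoint closed squares
$$\Sigma_m\subset\bigl\{x:x_2>0,\ |x|<\min(\delta_{r(m)},1/m)\bigr\},$$
and let $s_m$ be the side of $\Sigma_m$. Divide $\Sigma_m$ into $T_m^2$ equal squares and put $\rho_m=s_m/(4T_m)$. Take $T_m$ so large that
$$\rho_m\le\min_{\Sigma_m}x_2^2,\qquad T_m^2\rho_m\ge m. \tag{16}$$

In the interior of each small square place a disc of radius $\rho_m$. Choose the centres so that each of the three quadratics
$$x_1+\eta|x|^2,\qquad-x_1+\eta|x|^2,\qquad x_1+\eta(|x|^2-x_2)$$
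takes distinct values at the $T_m^2$ centres. This is possible because their level sets have empty interior.

Make these discs patches of type $r(m)$, with a common parameter $\varepsilon_m$. As $\varepsilon_m\to0$, the values of $f_i$ on a core tend uniformly to the value of the corresponding quadratic at its centre. We may therefore choose $\varepsilon_m$ so that, for each $|i|\le r(m)$, the images under $f_i$ of the cores in $\Sigma_m$ are pairwise disjoint intervals.

The resulting family is admissible. Let $g_1,g_2,\ldots$ be the functions (6) in the order $f_0,f_1,f_{-1},f_2,f_{-2},\ldots$. Theorem 4.2 gives (a) and the stated regularity.

For (b), let $X$ be $\mathbb R^2$ or the half-plane, and put $r=\lfloor(k-1)/2\rfloor$. We may suppose $r\ge1$. Given a rescaled model in $N$ variables, discard its last component if $k$ is even. This leaves a convex model $F:C\to\mathbb R^{2r+1}$ of $(\varphi_i\circ f_i)_{|i|\le r}$.

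Let $V$ be the sum of the total variations of the functions $\log\varphi_i'$ on the intervals $J_i$ of Lemma 5.4. For large $m$ with $r(m)=r$, we have $f_i(\Sigma_m)\subset J_i$ for all $|i|\le r$. The images of the cores are disjoint. Hence there is a core in $\Sigma_m$ such that, for every $|i|\le r$, the oscillation of $\log\varphi_i'$ on its image under $f_i$ is at most
$$\omega=V/T_m^2\le V\rho_m/m.$$
The numbers $\delta$ and $\sigma$ depend only on $r$. Taking $m$ large, we obtain a core for which
$$\omega\le\delta\eta\sigma\rho/32<1. \tag{17}$$
We verify the hypotheses of Lemma 5.1 on this core.

Each $f_i$ is strictly monotone on each $j$-chord. So we can choose a point $u$ of the chord such that $\varphi_i$ is differentiable at $f_i(u)$ for all $i\in I_j$. Put $d_i=\varphi_i'(f_i(u))>0$.

With $\nu$ as in Lemma 5.3, differentiation at the minimiser $u$ gives $\sum\nu_id_i\nabla f_i(u)=0$. By Lemma 4.3 we may normalise $\nu$ so that $\nu_id_i=\lambda_i$. The convex functions
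$$G_i=\frac{\lambda_i}{d_i}\bigl(F_i-\varphi_i(f_i(u))\bigr)\qquad(i\in I_j)$$
then have nonnegative sum, by (14).

For $x$ in the core we have $|f_i(x)-f_i(u)|\le4\rho\varepsilon$. On the image of the core we have $|\varphi_i'/d_i-1|\le\exp(\omega)-1\le2\omega$. Integrating, and using $\lambda_i\le2$ and (17), gives
$$\frac{\lambda_i}{d_i}\bigl(\varphi_i(f_i(x))-\varphi_i(f_i(u))\bigr)-\lambda_i\bigl(f_i(x)-f_i(u)\bigr)\le16\omega\rho\varepsilon\le\tfrac12\delta E.$$

There are finitely many chords, so we can choose $\theta>0$ with $\theta\lambda_i/d_i\le\delta E/2$ for all of them. Since $F$ is a model, there are points $\xi_z\in C$ with
$$F(\xi_z)\leqq(\varphi\circ f)(x(z))+\theta e\qquad(z\in S).$$
Condition (11) follows, and Lemma 5.1 gives $N\ge r$. ∎

The theorem can be restated for scalar programs. With the functions of Theorem 5.5, form the problems

(P$_b$) minimise $g_1(x)$ subject to $g_i(x)\le b_i$, $i=2,\ldots,k$, $x\in\mathbb R^2$.

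Write $v(b)$ for the optimal value, with $v(b)=+\infty$ when there is no feasible point.

COROLLARY 5.6. *Every Lagrangian of (P$_b$) with nonnegative multipliers is strictly pseudoconvex, and has positive definite Hessian at its stationary point. Let $\varphi_1,\ldots,\varphi_k$ be increasing homeomorphisms of $\mathbb R$, with the convention $\varphi_1(+\infty)=+\infty$. Let $F_1,\ldots,F_k$ be convex on a nonempty convex set $C\subseteq\mathbb R^N$. If, for every $b$, the program*
$$\text{minimise }F_1(\xi)\text{ subject to }F_i(\xi)\le\varphi_i(b_i),\ i=2,\ldots,k,\ \xi\in C,$$
*has infimum $\varphi_1(v(b))$, then $N\ge\lfloor(k-1)/2\rfloor$.*

PROOF: The first assertion follows from Theorem 5.5(a). For any program of this form, the epigraph of the optimal value function and the attainable set have the same closure. The hypothesis therefore makes $F$ a rescaled convex model of $(g_1,\ldots,g_k)$, and Theorem 5.5(b) applies. ∎

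Remark 5.7. The programs (P$_b$) satisfy the generalised convexity hypotheses of [20, Theorem 3.1] for the Wolfe dual, and hypotheses (a) and (b) of [20, Theorem 3.4] for the Mond–Weir dual. Theorem 5.5 also limits their representation by ratios of nonnegative convex functions to one positive concave denominator. By [18], such a representation in $N$ variables gives a convex model in $N+1$, so it requires $N\ge\lfloor(k-1)/2\rfloor-1$.

For coercive two-variable problems with pseudoconvex weighted sums, Theorems 3.1 and 5.5 place the worst-case dimension of a convex model, with or without rescaling, between $\lfloor(k-1)/2\rfloor$ and $k-1$. We have not determined its exact value.

## References

[1] M. Avriel, '$r$-convex functions', *Math. Programming* **2** (1972), 309–323.

[2] A. Ben-Tal, 'On generalized means and generalized convex functions', *J. Optim. Theory Appl.* **21** (1977), 1–13.

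[3] L.J. Billera and R.E. Bixby, 'A characterization of Pareto surfaces', *Proc. Amer. Math. Soc.* **41** (1973), 261–267.

[4] N. Boumal, C. Criscitiello and Q. Rebjock, 'Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares', arXiv:2604.07972 (2026).

[5] A. Charnes and W.W. Cooper, 'Programming with linear fractional functionals', *Naval Res. Logist. Quart.* **9** (1962), 181–186.

[6] B.D. Craven, 'Invex functions and constrained local minima', *Bull. Austral. Math. Soc.* **24** (1981), 357–366.

[7] G. Debreu and T.C. Koopmans, 'Additively decomposed quasiconvex functions', *Math. Programming* **24** (1982), 1–38.

[8] I. Fatkhullin, N. He, G. Lan and F. Wolf, 'Global solutions to non-convex functional constrained problems with hidden convexity', arXiv:2511.10626 (2025).

[9] J. Finocchiaro and R. Frongillo, 'Convex elicitation of continuous properties', *Adv. Neural Inf. Process. Syst.* **31** (2018).

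[10] J. Finocchiaro, R. Frongillo and B. Waggoner, 'Unifying lower bounds on prediction dimension of consistent convex surrogates', arXiv:2102.08218 (2021).

[11] S. Fiorini, T. Rothvoß and H.R. Tiwary, 'Extended formulations for polygons', *Discrete Comput. Geom.* **48** (2012), 658–668.

[12] M.A. Hanson and B. Mond, 'Convex transformable programming problems and invexity', *J. Inform. Optim. Sci.* **8** (1987), 201–207.

[13] V. Jeyakumar, W. Oettli and M. Natividad, 'A solvability theorem for a class of quasiconvex mappings with applications to optimization', *J. Math. Anal. Appl.* **179** (1993), 537–546.

[14] Y. Kannai and R. Mantel, 'Non-convexifiable Pareto sets', *Econometrica* **46** (1978), 571–575.

[15] J.K.-H. Quah and B. Strulovici, 'Aggregating the single crossing property', *Econometrica* **80** (2012), 2333–2348.

[16] H.G. Ramaswamy and S. Agarwal, 'Convex calibration dimension for multiclass loss matrices', *J. Mach. Learn. Res.* **17** (2016), 1–45.

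[17] R.T. Rockafellar, *Convex analysis* (Princeton University Press, Princeton, 1970).

[18] S. Schaible, 'Parameter-free convex equivalent and dual programs of fractional programming problems', *Z. Oper. Res.* **18** (1974), 187–196.

[19] M. Sion, 'On general minimax theorems', *Pacific J. Math.* **8** (1958), 171–176.

[20] T. Weir and B. Mond, 'Generalised convexity and duality in multiple objective programming', *Bull. Austral. Math. Soc.* **39** (1989), 287–299.

[21] P. Wolfe, 'A duality theorem for nonlinear programming', *Quart. Appl. Math.* **19** (1961), 239–244.
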